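# Robust Memory-Based Event-Triggered Control of Interval Type-2 Fuzzy Systems under I.I.D. Fading: A Necessary and Sufficient LMI Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Wang proposed sufficient linear matrix inequalities (LMIs) for memory output-feedback (MOF) control of interval type-2 (IT2) fuzzy systems with a memory dynamic event-triggering mechanism (MDETM) and a fading channel. This paper gives necessary and sufficient conditions. The fading gains are i.i.d. with finite variance, the membership bounds are continuous and regular at infinity, and the designs range over a compact, polynomially parametrized family. Mean-square exponential stability and $\mathscr H_\infty$ performance are required for all time-varying grades within the bounds, all initial buffer contents and all causal disturbances, with some positive tolerance to evaluation errors. Such a design exists if and only if one LMI in a sequence is feasible, and the certified levels converge to the optimum of the family. No bound on the size of this LMI is obtained. A sufficient LMI of fixed size is also given. For a scalar plant with pole $1+\beta$, linear feedback and suitable nonnegative fading laws, it certifies a relative fading variance of order $\beta^{-2}$. This order is optimal at the chosen trigger threshold, whereas fixed transmission schedules are limited to order $\beta^{-1}$.

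*Index Terms:* Interval type-2 fuzzy systems, event-triggered control, fading channel, memory output feedback, converse Lyapunov theorem.

## I. Introduction

IT2 Takagi–Sugeno (T-S) models describe uncertain nonlinear plants by linear local models whose weights lie between known bounds [2]. Membership-function-dependent (MFD) conditions use these bounds to reduce conservatism [3], [4]. Asymptotically exact tests are known for positivity of fuzzy summations [5], but they do not remove the loss caused by the choice of Lyapunov function.

In networked systems, event-triggering saves transmissions, and dynamic thresholds can save more [6]. Sufficient sum-of-squares (SOS) conditions for event-triggered IT2 systems appear in [7]. For linear plants without fading, piecewise quadratic functions give sufficient conditions [8]. Lifting reduces gain analysis exactly to that of a nonlinear discrete-time system [9], which must then be tested.

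Channel fading limits the instability that linear feedback can overcome in mean square [10]. Dynamic event-triggering for IT2 systems under fading was studied in [11]. The closest work is that of Kong and Wang [1], who added memory to the controller and the trigger. Their main theorem has three limitations.

- Its strict LMI has no solution when the memory length is at least two.
- It averages the fading gain at every step, although the gain is held between events and becomes correlated with the state. Its conclusion can therefore fail (Example 1).
- It requires the loop that transmits at every step to be stable, so it cannot pass the limit of [10].

The contributions of this paper are as follows.

(1) A membership-function-independent (MFI) design LMI is proved for held i.i.d. fading and any memory length (Theorem 1).

(2) Under Assumption 1, an MFD hierarchy of LMIs is shown to be necessary and sufficient for the robust objective of Definition 1, over any polynomial family of designs indexed by a box (Theorem 2). No other valid condition can certify a lower level than its limit for that objective and family.

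(3) For a scalar plant, Theorem 1 is shown to pass the fading limit of fixed schedules by an unbounded factor for suitable fading laws, and to attain the optimal order (Theorem 3).

Several tools are borrowed. Theorem 1 separates holding from transmitting as in [8] and linearizes the gains as in [12]. Theorem 2 uses the available storage of [13] and Putinar's theorem [14]. Its nearest relatives are the stochastic converse theorem [15] and the converse SOS theorem for smooth homogeneous vector fields [16]. Neither treats gain or synthesis. Parameter-dependent certificates and concentrating polynomial densities come from [17], [18]. Event-triggering and time-triggering over rate-limited channels are compared in [19].

**Notations.** $|\cdot|$ is the Euclidean norm, $|v|_P^2=v^TPv$, and $\mathrm{col}$ stacks vectors. A superscript $+$ marks the next value. For a quadratic form, $\prec0$ means negative definite. "Upper semicontinuous" is abbreviated usc.

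## II. Model Description and Problem Formulation

### A. Discrete-Time IT2 T-S Fuzzy Systems

The plant has finitely many rules and is given by
$$
x^+=\sum_i m_i(A_ix+B_{ui}u_f+B_{di}d),\qquad y=\sum_im_iC_{yi}x,\qquad z=\sum_im_iC_{zi}x. \tag{1}
$$
Here $u_f$ is the applied input, $d$ the disturbance, $y$ the measurement and $z$ the regulated output. The grades $m$ may vary with time within
$$
\mathcal M(x)=\Big\{f\big/\textstyle\sum_if_i:\ \underline m_i(x)\le f_i\le\bar m_i(x)\Big\}. \tag{2}
$$

### B. MDETM Subject to Fading Channel

Let $h(t)=\mathrm{col}(y(t-1),\dots,y(t-\kappa+1))$, and let $Y=T\,\mathrm{col}(y,h)$ be the current packet. Let $s$ be the last packet sent and $r$ its received copy. With the dynamic variable $\varpi\ge0$, define
$$
\phi=\rho|y|_\Omega^2-|\tilde\varrho(Y-s)|_\Omega^2,\qquad G=\varpi/\nu+\phi, \tag{3}
$$
where $\Omega>0$, $\rho,\mu\in(0,1)$ and $\nu\mu\ge1$. In [1], $T=I$ and $\tilde\varrho=[\varrho_1I\ \cdots\ \varrho_\kappa I]$.

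An optional time-out $N$ is allowed, and $\tau\in\{1,\dots,N\}$ is the age of $s$. The sensor transmits ($\iota=1$, $\tau^+=1$) if $G\le0$ or $\tau=N$. Otherwise it holds ($\iota=0$, $\tau^+=\tau+1$). The protocol of [1] is $N=\infty$, in which case $\tau$ is frozen at 1. The updates are
$$
(s^+,r^+,\varpi^+)=\begin{cases}(s,\ r,\ \max\{0,\mu\varpi+\phi\}),&\iota=0,\\ (Y,\ \xi(t)Y,\ \mu\varpi+\rho|y|_\Omega^2),&\iota=1.\end{cases} \tag{4}
$$
The truncation at zero is inactive when $G\ge0$. The gains $\xi(t)$ are i.i.d., with support $\Xi$, mean $\bar\xi$ and finite variance $\xi^*$. The support may be unbounded.

### C. MOF Controller and Actuator Failure Model

With a known failure parameter $\alpha_f\in[0,1]$,
$$
u=\sum_jn_jK_jr^+,\qquad n\in\mathcal N(r^+),\qquad u_f=\alpha_fu. \tag{5}
$$
The set $\mathcal N$ is formed as in (2) from the controller's membership bounds. Known controller grades correspond to equal bounds.

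For $0\le\lambda<\infty$ put $\mathcal M_\lambda(x)=\mathcal M(\lambda x)$. Let $\mathcal M_\infty(x)$ consist of all limits of sequences $m_k\in\mathcal M(\lambda_kx_k)$ with $\lambda_k\to\infty$ and $x_k\to x$. Define $\mathcal N_\lambda$ in the same way.

**Assumption 1.** The plant's membership bounds are continuous and nonnegative, and the lower bounds have positive sum. For each $m\in\mathcal M_\infty(x)$ there are $(x_\lambda,m_\lambda)\to(x,m)$, as $\lambda\to\infty$, with $m_\lambda\in\mathcal M(\lambda x_\lambda)$. The same holds for the controller.

The limit condition is automatic for bounds built from finitely many polynomial and exponential pieces, such as trapezoidal, Gaussian and sigmoidal functions. This follows from curve selection in the o-minimal structure $\mathbb R_{\exp}$ [20], applied to $\{(1/\lambda,x,m):m\in\mathcal M(\lambda x)\}$.

The map $(\lambda,x)\mapsto\mathcal M_\lambda(x)$, $\lambda\in[0,\infty]$, has nonempty values and closed graph. It satisfies $\mathcal M_\lambda(cx)=\mathcal M_{c\lambda}(x)$ for $c>0$. The same is true of $\mathcal N_\lambda$.

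### D. Closed-loop System

Put $\psi=\mathrm{col}(x,h,s,r)$, $\zeta=\mathrm{col}(\psi,\sqrt\varpi)$ and $\omega=\mathrm{col}(\zeta,d)$. The state $\zeta$ ranges over the closed cone $\mathcal Z$ on which $(s,r)$ lies in the closure of $\{(s,\xi s):\xi\in\Xi\}$. Equations (1)–(5) give
$$
\zeta^+=F_\iota(\omega,m,n,\xi),\qquad |F_\iota|^2\le c_F(1+\xi^2)|\omega|^2, \tag{6}
$$
for a constant $c_F$. The map $F_\iota$ is continuous, and positively homogeneous of degree one in $\omega$.

Let $\mathcal F_t$ be generated by $\xi(0),\dots,\xi(t-1)$. The variables $d(t),m(t),\iota(t)$ are $\mathcal F_t$-measurable, $n(t)$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E|d(t)|^2<\infty$. For $\epsilon\ge0$, an *$\epsilon$-solution* is such a process that obeys (6), starts at any deterministic $(\tau,\zeta)$, and satisfies the following at each step.

- The grades $m,n$ are probability vectors within $\epsilon$ of $\mathcal M(x')$ and $\mathcal N(r')$, respectively, for some $x',r'$ within $\epsilon|\omega|$ of $x,r^+$.
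- If $\iota=0$, then $\tau<N$ and $G\ge-\epsilon|\omega|^2$.
- If $\iota=1$, then $\tau=N$ or $G\le\epsilon|\omega|^2$.

Thus 0-solutions are the exact trajectories, with ties $G=0$ resolved either way.

**Definition 1.** A design *achieves level* $\gamma$ if there are $\epsilon,c>0$, $\alpha\in(0,1)$ and $\gamma_0\in[0,\gamma)$ such that all $\epsilon$-solutions satisfy
$$
\mathbb E|\zeta(t)|^2\le c\alpha^t|\zeta(0)|^2\quad\text{for all }t,\text{ if }d\equiv0, \tag{7}
$$
$$
\mathbb E\sum_{t<L}|z(t)|^2\le\gamma_0^2\,\mathbb E\sum_{t<L}|d(t)|^2+c|\zeta(0)|^2\quad\text{for all }L. \tag{8}
$$

This implies the stability and performance sought in [1]. To verify it, it suffices to find constants $\eta,C>0$ and, along every $\epsilon$-solution, a process $0\le V(t)\le C|\zeta(t)|^2$ with
$$
\mathbb E\{V(t+1)\mid\mathcal F_t\}-V(t)+|z|^2-\gamma^2|d|^2\le-\eta|\omega|^2. \tag{9}
$$
Indeed, take $\eta<\min\{C,\gamma^2\}$. Summation gives (8). When $d\equiv0$, (9) gives $\mathbb EV(t+1)\le(1-\eta/C)\mathbb EV(t)$ and $\eta\mathbb E|\zeta(t)|^2\le\mathbb EV(t)$, hence (7).

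**Remark 1.** Memory generally calls for a time-out. Consider a linear single-input, single-output loop with $\alpha_f>0$, $\Xi\ne\{0\}$, $T=I$ and $N=\infty$. If the rows $K$ and $\tilde\varrho$ are independent, then $(\tilde\varrho s,K\xi s)$ takes every value. Every equilibrium of the plant can then be held forever with zero triggering error, so (7) fails. If $K$ is a multiple of $\tilde\varrho$, only the weighted sum of the samples is used. That sum should then be taken as the packet, which is the purpose of $T$.

## III. Main Results

The first result lets the Lyapunov matrix depend on the held gain. Partition $\Xi$ into finitely many Borel cells $\Xi_a$. Choose symmetric $2\times2$ matrices $S_a$ with $[1\ \ \xi]S_a[1\ \ \xi]^T\ge0$ on $\Xi_a$.

Treat $v=\mathrm{col}(\psi,d,y)$, $u$ and $r'$ as independent variables, and define
$$
\begin{aligned}
x_i^+&=A_ix+\alpha_fB_{ui}u+B_{di}d,\\
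\psi_i^0&=\mathrm{col}(x_i^+,h^+,s,r),\qquad \psi_i^1=\mathrm{col}(x_i^+,h^+,Y,r'),\\
\Gamma_j(r)&=2(L_jr-u)^T(\Lambda_ju-X_jr),\\
J^\iota_{\tau ai}&=|C_{zi}x|^2-\gamma^2|d|^2-|\psi|^2_{P_{\tau a}}+2v^TW^\iota_{\tau a}(y-C_{yi}x)\\
&\quad+\mathrm{col}(s,r)^T(S_a\otimes Z^\iota_{\tau a})\,\mathrm{col}(s,r).
\end{aligned}
$$

**Theorem 1.** Fix $\rho,\mu,\nu,T,\tilde\varrho,N$ and matrices $L_j$. Fix scalars $0\le\delta^0_{\tau a}<\nu(1-\mu)$ and $\delta^1_{\tau a}\ge0$, with $\delta^1_{Na}=0$ if $N<\infty$. Suppose there are $\Omega>0$, $P_{\tau a}\ge0$, $Z^\iota_{\tau a}\ge0$, matrices $W^\iota_{\tau a},\Lambda_j,X_j$, and quadratic forms $Q_{ai}(v,r')$ such that, for all indices,
$$
|\psi_i^0|^2_{P_{\tau^+a}}+J^0_{\tau ai}+(1+\delta^0_{\tau a})\phi+\Gamma_j(r)\prec0\quad\text{in }(v,u),\quad \tau<N, \tag{10}
$$
$$
|\psi_i^1|^2_{P_{1a}}+\Gamma_j(r')-Q_{ai}(v,r')\prec0\quad\text{in }(v,r',u), \tag{11}
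$$
$$
\sum_{a'}\mathbb E\{\mathbf 1_{\xi\in\Xi_{a'}}Q_{a'i}(v,\xi Y)\}+J^1_{\tau ai}+\rho|y|^2_\Omega-\delta^1_{\tau a}\phi\prec0\quad\text{in }v. \tag{12}
$$
Then $\Omega$ and $K_j=\Lambda_j^{-1}X_j$ achieve level $\gamma$ for all membership functions.

These conditions are LMIs in the unknowns and $\gamma^2$. They use only the moments of $\xi$ of order at most two on each cell.

**Proof.** Setting $v=0$ and $r'=0$ in (11) gives $\Lambda_j+\Lambda_j^T>0$. Hence $K_j$ is defined, and $\Gamma_j(r)=0$ when $u=K_jr$.

Take $V=|\psi|^2_{P_{\tau a}}+\varpi$, where $a$ is the cell of the held gain. Initially, choose $a$ so that $(s,r)$ lies in the closure of $\{(s,\xi s):\xi\in\Xi_a\}$. The term containing $S_a$ is then always nonnegative. Let $\eta_0>0$ be a common margin in (10) and (12), and let $\Delta$ be the left side of (9).

Suppose $\iota=0$. Put $u=K_jr$ in (10) and average with weights $m_in_j$. The terms containing $W^0_{\tau a}$ cancel, and convexity bounds $|\psi^+|^2_{P_{\tau^+a}}$ and $|z|^2$. Since $\mu\varpi+\phi\ge G\ge-\epsilon|\omega|^2$,
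$$
\Delta\le-\eta_0|v|^2-(1-\mu-\delta^0_{\tau a}/\nu)\varpi+(1+\delta^0_{\tau a})\epsilon|\omega|^2.
$$

Suppose $\iota=1$. Averaging (11) with $r'=\xi Y$ and $u=K_jr'$ gives
$$
|\psi^+|^2_{P_{1a'}}\le\sum_im_iQ_{a'i}(v,\xi Y)\quad\text{when }\xi\in\Xi_{a'}.
$$
The right side does not contain $n$, and the new gain is independent of $\mathcal F_t$. Thus (12) yields
$$
\Delta\le-\eta_0|v|^2-(1-\mu)\varpi+\delta^1_{\tau a}\epsilon|\omega|^2.
$$
In both cases (9) holds for small $\epsilon$. $\square$

To obtain necessity, quadratic functions are replaced by a larger class. Let $\mathcal U$ be the set of usc functions $V(\tau,\lambda,\zeta)\in[0,\infty)$, with $\lambda\in[0,\infty]$ and $\zeta\in\mathcal Z$, such that
$$
V(\tau,\lambda,c\zeta)=c^2V(\tau,c\lambda,\zeta)\quad\text{for all }c>0.
$$
Each is determined by its values on the compact set $|\zeta|=1$ and is bounded by a multiple of $|\zeta|^2$. Let $\mathcal V$ be the set of continuous members of $\mathcal U$.

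A solution *at scale* $\lambda$ is defined with $\mathcal M_\lambda,\mathcal N_\lambda$ in place of $\mathcal M,\mathcal N$. A *move* is a tuple $(\tau,\iota,\lambda,\omega,m)$ allowed at scale $\lambda$ with $\epsilon=0$. The *unit* moves, those with $|\omega|=1$, form a compact set. On moves, define
$$
\mathcal EV=\mathbb E_\xi\max_{n\in\mathcal N_\lambda(r^+)}V\big(\tau^+,\lambda,F_\iota(\omega,m,n,\xi)\big).
$$
The operator $\mathcal E$ is monotone and sublinear, and it preserves the scaling law. For $V\in\mathcal U$, the function $\mathcal EV$ is usc, by Lemma A1(a), (6) and the reverse Fatou lemma. If $V_k\downarrow V$ in $\mathcal U$, then $\mathcal EV_k\downarrow\mathcal EV$, by Lemma A1(b) and dominated convergence.

**Lemma 1.** Under Assumption 1, a design achieves level $\gamma$ if and only if there are $V\in\mathcal V$ and $\eta>0$ with
$$
\mathcal EV-V+|z|^2-\gamma^2|d|^2\le-\eta|\omega|^2\quad\text{on all moves}. \tag{13}
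$$
If $\mathcal M$ and $\mathcal N$ are constant, Definition 1 is unchanged by taking $\epsilon=0$.

**Proof.** *Sufficiency.* Evaluate the left side of (13) on tuples allowed with tolerance $\epsilon\in[0,1]$, maximizing over the grades $n$ allowed with that tolerance. For $|\omega|=1$, this is an usc function of $\epsilon$ and the tuple, on a compact set. It is at most $-\eta$ at $\epsilon=0$, so it is at most $-\eta/2$ for small $\epsilon$. Scaling and setting $\lambda=1$ give (9).

*Necessity, Step 1: (7) and (8) hold for 0-solutions at every scale.* For $0<\lambda<\infty$, multiplication by $\lambda$ maps $\epsilon$-solutions at scale $\lambda$ to $\epsilon$-solutions at scale 1. Hence (7) and (8) hold for all of them.

Now fix a finite horizon and a 0-solution at scale $\lambda\in\{0,\infty\}$. Choose $\lambda_k\in(0,\infty)$ tending to $\lambda$. Build an $\epsilon$-solution at scale $\lambda_k$ with the same initial state and disturbance, copying the grades and decisions for as long as they are allowed. Afterwards, use the normalized upper membership bounds and the exact trigger. At steps with $\omega=0$ the grades have no effect, so they are replaced by allowed ones and copying continues.

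On each sample path, copying lasts for the whole horizon once $k$ is large. This follows from continuity of the bounds if $\lambda=0$, and from the limit condition if $\lambda=\infty$. Fatou's lemma gives (7) and (8).

Only this step uses $\epsilon>0$, and it is unnecessary when $\mathcal M,\mathcal N$ are constant. The last assertion of the lemma will therefore follow as well.

*Step 2: finite-horizon storage.* Choose $\gamma_1\in(\gamma_0,\gamma)$ and put $\ell=|z|^2-\gamma_1^2|d|^2$. Define
$$
U_0=0,\qquad U_{k+1}(\tau,\lambda,\zeta)=\sup_{d,m,\iota}\,(\ell+\mathcal EU_k),
$$
where the supremum is over moves. We claim that $U_k\in\mathcal U$, that $U_k\le c|\zeta|^2$, and that $U_k$ is the expected $k$-step sum of $\ell$ under a Borel policy generating 0-solutions.

Assume the claim for $k$. Make any first move and then follow that policy. Step 1 gives
$$
\ell+\mathcal EU_k\le c|\zeta|^2-(\gamma_1^2-\gamma_0^2)|d|^2.
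$$
The left side is nonnegative at $d=0$. The supremum may therefore be restricted to $d=|\zeta|d'$ with $|d'|^2\le c/(\gamma_1^2-\gamma_0^2)$. Lemma A1(a) gives upper semicontinuity and Borel maximizers for $(d',m,\iota)$ and for $n$. Second moments stay finite by (6). This proves the claim.

*Step 3: continuous storage with small slack.* We show that for every $\eta'>0$ there is $V'\in\mathcal V$ with
$$
\ell+\mathcal EV'-V'\le\eta'|\omega|^2. \tag{14}
$$
Take an integer $L\ge2c/\eta'$ and put $V_L=c|\zeta|^2\ge U_L$. Suppose that $V_{k+1}\in\mathcal V$ satisfies $V_{k+1}\ge U_{k+1}$. Then $\ell+\mathcal EU_k-V_{k+1}\le0$.

By Lemma A1(c), $U_k$ is a decreasing limit of members of $\mathcal V$. By Lemma A1(b) on the unit moves, one of them, called $V_k$, satisfies
$$
\ell+\mathcal EV_k-V_{k+1}\le\tfrac12\eta'|\omega|^2.
$$
Construct $V_{L-1},\dots,V_0$ in this way and put $V'=L^{-1}\sum_{k<L}V_k$. Sublinearity gives
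$$
\ell+\mathcal EV'-V'\le(V_L-V_0)/L+\tfrac12\eta'|\omega|^2,
$$
which implies (14).

*Step 4: strict decrease.* Repeat Steps 2 and 3 using only moves with $d=0$ and the cost $\ell=|\zeta|^2$. By (7), the constant $c$ is replaced by $c/(1-\alpha)$. This yields $V''\in\mathcal V$ with $\mathcal EV''-V''\le-\frac12|\omega|^2$ when $d=0$.

Apply Lemma A1(b) to $\mathcal EV''-V''-C|d|^2$ on the unit moves, as $C\to\infty$. For some $C>0$,
$$
\mathcal EV''-V''\le-\tfrac14|\omega|^2+C|d|^2\quad\text{on all moves}.
$$
Put $\vartheta=(\gamma^2-\gamma_1^2)/C$ and take $\eta'=\vartheta/8$ in (14). Then $V=V'+\vartheta V''$ satisfies (13) with $\eta=\vartheta/8$. $\square$

Lemma 1 is now turned into convex design conditions. Fix $\kappa$, $N$ and the membership bounds. Let the entries of $K_j,T,\tilde\varrho,\Omega,\rho,\mu,1/\nu$ be polynomials in $\theta\in\Theta=[0,1]^D$, with the restrictions after (3) holding throughout $\Theta$. For instance, every gain entry may range over its own interval. Choose $c_F$ uniformly on $\Theta$.

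Write $\lambda=l/(1-l)$ with $l\in[0,1]$. Call $(\sigma,e,b)$ *polar coordinates* of $\zeta$ if
$$
\zeta=\sigma e,\quad\sigma\ge0,\quad|e|=1,\quad0\le b\le1,\quad b(1-l+l\sigma)=l\sigma.
$$
For $\zeta\ne0$, the last equation says that $b/(1-b)=\lambda|\zeta|$. Hence $\sigma^2p_\tau(e,b)$ belongs to $\mathcal V$ whenever the functions $p_\tau$ are continuous and nonnegative.

For $R>0$ and $(\tau,\iota)\ne(N,0)$, define the following compact sets.

- $\mathcal C$ consists of all $(\theta,e,b)$ with $\theta\in\Theta$, $|e|=1$ and $b\in[0,1]$.
- $\mathcal A_{\tau\iota}$ consists of all $\mathbf a=(\theta,l,\omega,m,\sigma,e,b)$ such that $(\tau,\iota,\lambda,\omega,m)$ is a unit move of design $\theta$ and $(\sigma,e,b)$ are polar coordinates of $\zeta$.
- $\mathcal B_{\tau\iota}$ consists of all $(\mathbf a,\xi,n,\sigma^+,e^+,b^+)$ such that $\mathbf a\in\mathcal A_{\tau\iota}$, $|\xi|\le R$, $n\in\mathcal N_\lambda(r^+)$, and $(\sigma^+,e^+,b^+)$ are polar coordinates of $F_\iota$.

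Describe each set by a fixed finite or countable list of polynomial inequalities $f_i\ge0$, where $f_1\ge0$ is an enclosing ball. The dynamics and the trigger give polynomial relations. The constraints on $m$, $n$ and $(s,r)$ are closed, so they can always be described by excluding countably many open balls. These lists are data of the problem and carry the membership information.

Write $f\succeq_k0$ on a set if $f=\Sigma_0+\sum_{i\le k}\Sigma_if_i$, where the $\Sigma_i$ are SOS polynomials of degree at most $2k$. This is an LMI constraint on the coefficients of $f$. Finally, put
$$
t_R=c_F\,\mathbb E\{(1+\xi^2)\mathbf 1_{|\xi|>R}\}.
$$

**Theorem 2.** Let Assumption 1 hold and let $\gamma>0$. Some design in $\Theta$ achieves level $\gamma$ if and only if, for some positive integers $R,k$, there are polynomials $p_\tau(\theta,e,b)$, $q_{\tau\iota}(\mathbf a,\xi)$, $\bar p(\theta)$, $w(\theta)$, $g(\theta)$ of degree at most $2k$ satisfying
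$$
p_\tau\succeq_k0,\qquad\bar p-p_\tau\succeq_k0\quad\text{on }\mathcal C, \tag{15}
$$
$$
q_{\tau\iota}-(\sigma^+)^2p_{\tau^+}(\theta,e^+,b^+)\succeq_k0\quad\text{on }\mathcal B_{\tau\iota}, \tag{16}
$$
$$
\sigma^2p_\tau-\mathbb E_\xi\{\mathbf 1_{|\xi|\le R}\,q_{\tau\iota}\}-t_R\bar p+w(\gamma^2|d|^2-|z|^2)-g\succeq_k0\quad\text{on }\mathcal A_{\tau\iota}, \tag{17}
$$
$$
\int_\Theta g\,d\theta=1. \tag{18}
$$
Moreover:

1. For any solution, every $\theta\in\Theta$ with $g(\theta)>0$ achieves level $\gamma$.
2. Every $\theta_0\in\Theta$ that achieves level $\gamma$ satisfies $g(\theta_0)>0$ for some solution.
3. Let $\gamma_k$ be the infimum of the levels feasible at order $k$ with some integer $R\le k$, where $\inf\emptyset=\infty$. Then $\gamma_k$ decreases to the infimum of the levels achieved in $\Theta$.

**Proof.** *Sufficiency.* By (18), $g$ is positive somewhere. Fix any such $\theta$ and put $V=\sigma^2p_\tau(\theta,e,b)$, which belongs to $\mathcal V$ by (15).

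On a unit move, (16) bounds the next value of $V$ by $q_{\tau\iota}$ when $|\xi|\le R$. When $|\xi|>R$, (6) and (15) bound it by $\bar p\,c_F(1+\xi^2)$. Therefore (17) and scaling give
$$
\mathcal EV-V+w(\theta)(|z|^2-\gamma^2|d|^2)\le-g(\theta)|\omega|^2.
$$
A move with $\zeta=0$, $|d|=1$ and $\iota=1$ shows that $w(\theta)\gamma^2\ge g(\theta)>0$. So $V/w(\theta)$ satisfies (13), which proves assertion 1.

*Necessity.* Let $\theta_0$ achieve level $\gamma$. Take $V$ from Lemma 1 and denote its margin by $4\eta$. Extend its values on $|\zeta|=1$ to a nonnegative continuous function on the whole sphere times $[0,1]$.

By the Stone–Weierstrass theorem, approximate this extension uniformly by positive polynomials $p^0_\tau(e,b)$. By (6), the approximation can be made so close that (13) holds for $\sigma^2p^0_\tau$ with margin $3\eta$. Choose a constant $\bar p^0>\max p^0_\tau$. Since $\xi$ has finite variance, there is an integer $R$ with $t_R\bar p^0<\eta$.

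On the slice $\theta=\theta_0$, let $H(\mathbf a,\xi)$ be the maximum of $(\sigma^+)^2p^0_{\tau^+}(e^+,b^+)$ over the fibre of $\mathcal B_{\tau\iota}$. This function is nonnegative and usc, and
$$
\mathbb E_\xi\{\mathbf 1_{|\xi|\le R}H\}-\sigma^2p^0_\tau+|z|^2-\gamma^2|d|^2\le-3\eta.
$$
By Lemma A1(b), (c), some continuous majorant of $H$ makes the left side less than $-2\eta$ on the whole slice. Uniform approximation gives a polynomial $q'_{\tau\iota}>H$ with the same property. With $w=1$ and $g=\eta$, every polynomial in (15)–(17) is now strictly positive on the slice.

A continuous function on a compact set that is positive on the slice becomes positive everywhere after adding a large multiple of $|\theta-\theta_0|^2$. Choose first $C_1$ and then $C_2$ large, and put
$$
q^0_{\tau\iota}=q'_{\tau\iota}+C_1|\theta-\theta_0|^2,\qquad g^0=\eta-C_2|\theta-\theta_0|^2,\qquad w^0=1.
$$
The polynomials in (15)–(17) are then strictly positive on their entire sets.

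Multiply all five unknowns by
$$
\pi_j(\theta)=\big(1-|\theta-\theta_0|^2/(2D)\big)^j,
$$
which is positive on $\Theta$. Strict positivity is preserved. The normalized densities $\pi_j/\int_\Theta\pi_j$ concentrate at $\theta_0$, so $\int_\Theta\pi_jg^0>0$ for large $j$. Division by this integral gives (18), with $g(\theta_0)>0$. Lemma A2 gives (15)–(17) for all large $k$. This proves necessity and assertion 2.

Feasibility persists as $k$ increases, so assertion 3 follows from assertions 1 and 2. $\square$

The two theorems lead to the following procedures.

**Algorithm 1 (MFD).** Given $\gamma$, solve (15)–(18) for $k=1,2,\dots$ and $R\le k$ until a solution is found. Choose $\theta_1$ to maximize the univariate polynomial $\int g\,d\theta_2\cdots d\theta_D$ on $[0,1]$. Fix $\theta_1$, and continue in the same way with $\theta_2,\dots,\theta_D$.

Each maximum is at least the preceding average, so the final point satisfies $g(\theta)\ge1$. The algorithm therefore stops with a valid design exactly when one exists in $\Theta$.

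**Algorithm 2 (MFI).** Minimize $\gamma^2$ subject to (10)–(12).

**Remark 2.** Conditions (15)–(18) are convex and contain no tuning matrices. They lose nothing through the Lyapunov function, the trigger, the membership bounds or the linearization of the gains. However, their size grows quickly, no bound on $k$ is proved, and Algorithm 1 does not stop if no design exists. Algorithm 2 has fixed size but is only sufficient.

The next result measures what Theorem 1 already gains. Consider
$$
x^+=Ax+u+d,\qquad y=z=x,\qquad u=Kr^+, \tag{19}
$$
with $\kappa=T=\tilde\varrho=1$. For a nonnegative fading law with $\bar\xi>0$, let $\chi=\xi^*/\bar\xi^2$ be its relative variance.

**Theorem 3.** Let $A=1+\beta$ with $0<\beta\le10^{-3}$. For the trigger, take $N=\infty$, $\rho=1/9$, $\mu=1/2$ and $\nu=2/\beta$.

1. If the trigger is replaced by any deterministic transmission schedule, mean-square exponential stability requires $\chi<1/(2\beta)$.
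2. There is a positive two-point law with $\chi>1/(500\beta^2)$ for which Theorem 1 is feasible for some $\gamma$.
3. For every nonnegative law and all $K,\Omega$, mean-square exponential stability of the triggered loop requires $\chi<13/\beta^2$.

**Proof.** *1.* Let $d=0$. After a transmission at time $t$, and up to the next one, $x(t+j)=(A^j+c_j\xi(t))x(t)$ with deterministic $c_j$. Minimizing over $c_j$ gives
$$
\mathbb Ex(t+j)^2\ge A^{2j}\frac{\chi}{1+\chi}\,\mathbb Ex(t)^2,\qquad j\ge1. \tag{20}
$$
If $\chi\ge1/(2\beta)$, the factor exceeds one.

*2.* Put $H=1/(120\beta^2)$. Let $\xi=H$ with probability $1/H$, and $\xi=1$ otherwise. Then $\bar\xi<2$ and $\mathbb E\xi^2>H$, so $\chi>H/4-1>1/(500\beta^2)$.

Take $K=-2\beta$ and $\Omega=9\beta$. Write
$$
e=x-s,\qquad B=2\beta H-\beta>16,\qquad f=e+Bs.
$$
Then $\phi=\beta(x^2-9e^2)$. Also $x=(1-1/B)e+f/B$, so $x^2\le e^2+f^2/16$. We apply Lemma A3 with
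$$
V_1=x^2+2e^2,\qquad V_H=3(f-e)^2+3f^2,
$$
$$
\delta^0_1=0,\qquad\delta^0_H=1/\beta-1,\qquad\delta^1_1=1/(9\beta),\qquad\delta^1_H=0.
$$

When gain 1 is held, both $x$ and $e$ increase by $\beta(2e-x)$. The hold form is
$$
-\beta(x^2+e^2)+3\beta^2(2e-x)^2\prec0.
$$
When gain $H$ is held, $f-e$ is unchanged and $f^+=Ae$. The hold form is
$$
3A^2e^2-3f^2+x^2-9e^2\prec0.
$$

After a transmission, gain 1 gives $V_1^+=((1-\beta)^2+2\beta^2)x^2\le x^2$, and gain $H$ gives $V_H^+=3B^2x^2$. Since $3B^2/H\le1/10$,
$$
\mathbb EV^++\rho\Omega x^2\le1.101x^2.
$$
The transmit form from cell 1 is therefore at most $(0.101-1/9)x^2-e^2\prec0$. From cell $H$ it is at most $1.101x^2-V_H$. This is negative definite because $x^2\le2(f-e)^2+\frac{33}{16}f^2$.

*3.* Put $\hat K=-K$. Start with $x=1$, $s=r=\varpi=0$ and $d=0$, so that the first event time is $t_0=0$. After an event at $t_k$ with $x(t_k)\neq0$ and gain $\xi$, and up to the next event,
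$$
x(t_k+j)/x(t_k)=1+(\beta-\hat K\xi)(1+A+\dots+A^{j-1}).
$$
If $\hat K\xi\le\beta$, this ratio is at least 1, and an event requires it to be at least $3/2$. If $\hat K\xi>A$, it is at most $A-\hat K\xi<0$. In either case, stability forces another event almost surely.

Consequently, $E_k=\mathbb E\{x(t_k)^2\mathbf 1_{t_k<\infty}\}$ satisfies $E_{k+1}\ge\Phi E_k$, where
$$
\Phi=\tfrac94\Pr(\hat K\xi\le\beta)+\mathbb E\big\{(\max\{0,\hat K\xi-A\})^2\big\}.
$$
Since $\sum_kE_k\le\sum_t\mathbb Ex(t)^2<\infty$, we have $\Phi<1$. The first term gives $\hat K>0$ and $\hat K\bar\xi>5\beta/9$. The second gives $\hat K(\mathbb E\xi^2)^{1/2}<A+1$. Hence
$$
\chi<\frac{81(2+\beta)^2}{25\beta^2}<\frac{13}{\beta^2}.\qquad\square
$$

**Remark 3.** For transmission at every step, (20) is the scalar fading limit of [10]. Any condition that also certifies zero triggering error, as that of [1] does, is subject to it. Theorem 1 passes this limit because the trigger keeps a useful gain for many steps and discards a harmful one. Assertion 2 concerns one family of laws, not every law with that variance.

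## IV. Example Studies

Both examples use exact calculations and need no numerical solver.

**Example 1 (the conditions of [1]).** The matrix required to be negative definite in [1, Theorem 1] has the diagonal block $-(1/\nu+\delta)\tilde\varrho^T\Omega\tilde\varrho$. For $\kappa\ge2$, the matrix $\tilde\varrho$ has a nontrivial kernel, so that LMI is infeasible.

For $\kappa=1$, take
$$
x^+=\tfrac54x+u+d,\qquad y=x,\qquad z=x/10,
$$
with $\xi$ equally likely to be $1/4$ or $5/4$. In the notation of [1], choose
$$
\tilde P=\zeta=F=\alpha_f=1,\quad\eta=-1,\quad\Omega=2,\quad\nu=4,\quad\mu=\tfrac12,\quad\delta=\theta=\tfrac14,\quad\rho=\hslash=\tfrac1{10}.
$$
The entry belonging to $\varpi$ is negative. At $d=0$, the Schur complement in the state $x$ and the triggering error $e$ is
$$
(\tfrac12x+\tfrac34e)^2+\tfrac38(x-e)^2-0.79x^2-e^2=-0.165x^2-\tfrac1{16}e^2.
$$
Thus that LMI holds for large $\gamma$, with $K=-1$. However, if the first gain is $1/4$, the state stays constant and no further event occurs. Therefore $\mathbb Ex(t)^2\ge x(0)^2/2$ for all $t$.

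**Example 2 (arbitrary memory).** Take (19) with $A=-2$ and $K=2$. Let $\xi=0,1,2$ with probabilities $1/5,2/5,2/5$. The factor in (20) is at least $28/25$, so no gain and deterministic schedule stabilize this plant.

Choose $N=2$, $\rho=\mu=1/2$, $\nu=400$ and $\Omega=1/50$. For held gain $a$, put
$$
V_{1a}=c_as^2+C\big(x-(2a-2)s\big)^2,\qquad V_{2a}=x^2+s^2/50,
$$
with $c_a$ from the table below. At age 2, the transmit form of Lemma A3 is $-0.11x^2-s^2/50$. At age 1, taking $C$ large reduces the check to the line $x=(2a-2)s$. The values at $s=1$ are:

| $a$ | $c_a$ | $\delta^0_{1a}$ | $\delta^1_{1a}$ | Hold form | Transmit form |
|---|---|---|---|---|---|
| 0 | 4 | 199 | 0 | −15.98 | −0.44 |
| 1 | 0.1 | 199 | 0 | −0.08 | −0.10 |
| 2 | 0.1 | 0 | 200 | −0.06 | −0.54 |

Hence Theorem 1 is feasible for $\kappa=1$.

For $\kappa\ge2$, take $T=I$, $\tilde\varrho=[1\ 0\ \cdots\ 0]$ and $K=2\tilde\varrho$. Apply the forms above to the newest entry of $s$, and add a small multiple of
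$$
\sum_{k=1}^{\kappa-1}3(\kappa-k)h_k^2+(3-\tau)|s|^2.
$$
Its increment is at most $3\kappa x^2-|h|^2-|s|^2$, so Lemma A3 applies again.

Conditions (10)–(12) are strict. They therefore remain feasible for nearby positive memory weights, nearby nonzero memory gains, and every IT2 plant whose local models are sufficiently close to this one.

## V. Conclusions

For IT2 fuzzy systems with held i.i.d. fading and regular membership bounds, the existence of a robust MDETM MOF design in a compact polynomial family has been characterized by a hierarchy of LMIs. The hierarchy returns a design and approaches the optimal $\mathscr H_\infty$ level of the family. A sufficient LMI of fixed size applies to any memory length and, for a scalar plant, attains the optimal order of tolerable fading variance. Degree bounds and correlated fading remain open.

## Appendix

**Lemma A1** (standard; see [21, Sec. 7.5]).

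(a) Let $X$ be a metric space and $Y$ a compact metric space. Let $f$ be usc on a closed subset of $X\times Y$ with nonempty fibres over $X$. Then its fibrewise maximum is usc and has a Borel maximizer.

(b) If usc functions $f_k$ decrease to $f$ on a compact space, with $-\infty$ allowed, then $\max f_k\downarrow\max f$.

(c) A bounded usc function on a compact metric space is a decreasing limit of continuous functions.

**Lemma A2.** If a polynomial $f$ is strictly positive on one of the sets in Theorem 2, then $f\succeq_k0$ on that set for all large $k$.

**Proof.** The compact set $\{f_1\ge0,\ f\le0\}$ is covered by the open sets $\{f_i<0\}$. Hence $f>0$ on $\{f_1\ge0,\dots,f_{k_0}\ge0\}$ for some finite $k_0$. Putinar's theorem [14] states that a polynomial positive on such a set, with a ball among the constraints, equals $\Sigma_0+\sum_{i\le k_0}\Sigma_if_i$ for SOS polynomials $\Sigma_i$. $\square$

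**Lemma A3.** Let the plant and controller each have one rule, with gain $K$, and let $\Xi=\{\xi_a\}$ be finite. Let $\Omega>0$ and the scalars $\delta^\iota_{\tau a}$ be as in Theorem 1. Suppose that nonnegative quadratic forms $V_{\tau a}(x,h,s)$ make the hold and transmit forms
$$
V^+-V_{\tau a}+(1+\delta^0_{\tau a})\phi\quad(\tau<N),\qquad\mathbb EV^+-V_{\tau a}+\rho|y|^2_\Omega-\delta^1_{\tau a}\phi
$$
negative definite in $(x,h,s)$ when $d=0$ and $r=\xi_as$. Here $V^+$ is evaluated at the next state, age and held gain. Then Theorem 1 is feasible with gain $K$, a positive multiple of $\Omega$, and some $\gamma$.

**Proof.** Scale all $V_{\tau a}$ and $\Omega$ so that the forms remain negative definite after adding $|z|^2$. This defines $P_{\tau a}$. Let $Q_a$ be $|\psi^1|^2_{P_{1a}}$ at $u=Kr'$, plus a small positive multiple of $|v|^2+|r'|^2$.

Take $L=K$, $\Lambda=CI$, $X=CK$ and $\gamma^2=C$. Choose $S_a$, $Z$ and $W$ so that their terms equal $-C|r-\xi_as|^2$ and $-C|y-C_yx|^2$. Each of (10)–(12) now has the form $\Psi_0-C\Psi_1$, where $\Psi_1\ge0$ and $\Psi_0$ is negative definite on $\ker\Psi_1$. By compactness of the unit sphere (Finsler's lemma), all of them are negative definite for large $C$. $\square$
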